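# A maximal inequality for LNQD random variables, with an application to wavelet estimation under linear process errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that the largest partial sum of a linearly negative quadrant dependent (LNQD) sequence is dominated in tail, up to universal constants, by that of an independent sequence with the same marginals. The same holds for LNQD fields in dimension $d$, with constants depending only on $d$. No moment, stationarity or covariance condition is needed. For centered LNQD variables this gives Kolmogorov's inequality without a logarithmic factor, and a maximal Marcinkiewicz–Zygmund inequality for every $p\ge1$. It also gives the sufficiency part of the three series theorem and, for strictly stationary centered sequences with finite variance, the invariance principle. As an application, we obtain an almost sure uniform rate for the random error of the wavelet regression estimator with an equally spaced partition, when the LNQD innovations have a moment of order $p>1$.

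**Keywords:** linearly negative quadrant dependent sequence; maximal inequality; comparison theorem; random field; wavelet estimation

**Mathematics Subject Classification:** 60E15, 60F15, 60F17, 62G08

## 1. Introduction

In the fixed design regression model

$$Y_{ni}=g(x_{ni})+\varepsilon_i,\qquad 1\le i\le n, \tag{1.1}$$

a function $g$ on $[0,1]$ is to be recovered from noisy observations. The wavelet estimator of Antoniadis et al. [1] is

$$\hat g_n(t)=\sum_{i=1}^nY_{ni}\int_{A_i}E_m(t,s)\,ds,\qquad E_m(t,s)=2^m\sum_{k\in\mathbb Z}\phi(2^mt-k)\phi(2^ms-k). \tag{1.2}$$

Here $\phi$ is a scaling function, $m=m(n)$ is the resolution, and the intervals $A_i$ partition $[0,1]$. Hu and Wang [2] obtained a Berry–Esséen bound for (1.2) when the errors form a linear process with LNQD innovations. Ding et al. [3] had treated weighted kernel estimators in the same setting. Three notions of negative dependence are involved.

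**Definition 1.1.** [4] A pair $(U,U')$ is negative quadrant dependent (NQD) if $P(U>s,U'>t)\le P(U>s)P(U'>t)$ for all real $s,t$.

**Definition 1.2.** [5] A family $\{X_i\}$ is negatively associated (NA) if bounded coordinatewise nondecreasing functions of two disjoint finite subfamilies always have nonpositive covariance.

**Definition 1.3.** [6] A family $\{X_i\}$ is LNQD if $\sum_{i\in A}r_iX_i$ and $\sum_{i\in B}r_iX_i$ are NQD for all disjoint finite sets $A,B$ and all positive numbers $r_i$.

**Remark 1.1.** NA implies LNQD, and LNQD implies pairwise NQD. The LNQD property is preserved by passing to a subfamily, adding constants, and changing all signs simultaneously.

Write $S_k=X_1+\dots+X_k$. Among the tools of [2] is an inequality of Zhang [7] for centered LNQD variables (Lemma A.5 in [2]):

$$E|S_n|^p\le C_pE\Big(\sum_{i=1}^nX_i^2\Big)^{p/2},\qquad p>1. \tag{1.3}$$

Further inequalities for LNQD sums were given by Wang et al. [8] and Li et al. [9]. The estimate (1.3) concerns a single sum, which is enough for a Berry–Esséen bound. Almost sure results call for control of all partial sums at once. We therefore ask: *does (1.3) remain true with $\max_{k\le n}|S_k|$ in place of $|S_n|$?* The case $p=2$ would be Kolmogorov's inequality.

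For NA sequences, Matuła [10] proved Kolmogorov's inequality. Shao [11] showed that the expectation of a nondecreasing convex function of $\max_kS_k$ is at most its value for independent variables. For NA fields this exact comparison fails, and Zhang [12] developed substitutes. These arguments apply negative association to running maxima or to truncated variables. Definition 1.3 says nothing directly about either, since it constrains only linear forms.

For LNQD sequences, the best general bounds known to us are

$$E\max_{k\le n}S_k^2\le C\log^2(2n)\sum_{i=1}^n EX_i^2,\qquad E\max_{k\le n}|S_k|^p\le C_p\Big(\sum_{i=1}^n\|X_i\|_p^2\Big)^{p/2}\quad(p>2). \tag{1.4}$$

The first is of Rademacher–Menshov type and holds for pairwise NQD variables [13]. The second follows from (1.3) and a theorem of Móricz [14]. Pairwise information cannot remove the logarithm altogether, because Kolmogorov's criterion for the strong law fails for pairwise independent variables [15]. Tribe and Zaboronski [16, Section 3.2], while proving an inequality of type (1.3) for LNQD variables, remark that they do not see how to obtain a suitable maximal inequality from negative dependence alone.

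We answer the question affirmatively, by a tail comparison that also covers random fields. The key observation is that a large sum without a large term can be split at random into two large sums of the same sign, and these two sums are NQD. The resulting estimate is modelled on the inequality of Hoffmann-Jørgensen [17]. Random partitions are a standard device of decoupling theory [18]. Our chaining argument borrows from Billingsley [19, Section 12] the idea of controlling the smaller of two increments.

Section 2 states the assumptions and results. Section 3 gives four lemmas and deduces the results from them. The lemmas are proved in Section 4, and quoted results are collected in the Appendix.

The letters $C,c$ denote positive constants that may change from line to line. For any family of numbers or random variables we write $x(A)=\sum_{i\in A}x_i$. A star indicates that the $X_i$ have been replaced by independent variables $X_i^*$ with the same marginal laws.

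## 2. Basic assumptions and main results

For $\mathbf n\in\mathbb N^d$, let $V=\{\mathbf i\in\mathbb N^d:\mathbf i\le\mathbf n\}$, with the coordinatewise order. We call the sets $\{\mathbf i\in V:\mathbf i\le\mathbf k\}$ *orthants*, and put $S_{\mathbf k}=\sum_{\mathbf i\le\mathbf k}X_{\mathbf i}$. The main theorem needs only the first of the following assumptions. The others are used only in Corollary 2.4.

**Assumption (A1)** The real random variables $\{X_{\mathbf i},\mathbf i\in V\}$ are LNQD.

**Assumption (A2)** The errors are $\varepsilon_i=\sum_{j\in\mathbb Z}a_je_{i-j}$, where the $a_j$ are real and $\sum|a_j|<\infty$. The $e_j$ are identically distributed and LNQD, with $Ee_0=0$ and $E|e_0|^p<\infty$ for some $p>1$.

**Assumption (A3)** The function $\phi$ is Lipschitz with compact support, and $A_i=[(i-1)/n,i/n)$.

**Assumption (A4)** We have $n2^{-m}\asymp n^\beta$ for some $0<\beta<\min(1,2/p)$.

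**Theorem 2.1.** For each $d\ge1$ there is a constant $C_d$, depending only on $d$, such that under (A1)

$$P\Big(\max_{\mathbf k\le\mathbf n}|S_{\mathbf k}|>C_dx\Big)\le C_d\,P\Big(\max_{\mathbf k\le\mathbf n}|S^*_{\mathbf k}|>x\Big)\qquad\text{for all }x>0. \tag{2.1}$$

**Remark 2.1.** The proof uses Definition 1.3 only with $r_i=1$. We make no attempt to compute $C_d$. There is no reverse inequality, as is shown by the NA sequence $X_i=\zeta_i-\zeta_{i-1}$ with independent standard normal $\zeta_i$.

**Corollary 2.1.** Suppose that (A1) holds and $EX_{\mathbf i}=0$ for all $\mathbf i$. Then, for every $p\ge1$,

$$E\max_{\mathbf k\le\mathbf n}|S_{\mathbf k}|^p\le C_{p,d}\,E\Big(\sum_{\mathbf i\le\mathbf n}X_{\mathbf i}^2\Big)^{p/2}. \tag{2.2}$$

In particular, $E\max_{\mathbf k}S_{\mathbf k}^2\le C_{2,d}\sum_{\mathbf i}EX_{\mathbf i}^2$.

**Remark 2.2.** Inequality (2.2) contains (1.3), extends it to $p=1$, and improves both bounds in (1.4).

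**Corollary 2.2.** Let $\{X_i,i\ge1\}$ be an LNQD sequence.

(i) If $\sum X_i^*$ converges almost surely, that is, if Kolmogorov's three series converge, then $\sum X_i$ converges almost surely.

(ii) If $0<b_n\uparrow\infty$, then $\limsup|S_n|/b_n\le 8C_1\limsup|S_n^*|/b_n$ almost surely. The right side is constant by the zero-one law.

**Remark 2.3.** By (ii), the Kolmogorov and Marcinkiewicz–Zygmund strong laws hold for LNQD sequences under their classical hypotheses.

**Corollary 2.3.** Let $\{X_i,i\ge1\}$ be identically distributed and LNQD, with $EX_1=0$ and $EX_1^2=\sigma^2\in(0,\infty)$.

(i) Almost surely, $\limsup|S_n|/\sqrt{2n\log\log n}\le\sigma$.

(ii) If the sequence is strictly stationary, then $n^{-1/2}S_{\lfloor n\cdot\rfloor}$ converges weakly in $D[0,1]$ to $\sigma_\infty B$. Here $B$ is standard Brownian motion and $\sigma_\infty^2=\lim ES_n^2/n\ge0$.

**Corollary 2.4.** Under (A2)–(A4),

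$$\sup_{0\le t\le1}|\hat g_n(t)-E\hat g_n(t)|=o\big(2^mn^{1/p-1}\big)\qquad\text{almost surely}. \tag{2.3}$$

**Remark 2.4.** In particular, the left side of (2.3) tends to zero when $2^m\asymp n^{1-1/p}$. The innovations may have infinite variance, no covariance condition is imposed, and the filter coefficients may change sign.

## 3. Some preliminary lemmas

Until the end of the proof of Theorem 2.1, constants depend at most on $d$, and elements of $V$ are denoted by $i,j$.

By scaling we may take $x=2^{-d}$. Let $\gamma_0=\gamma_0(d)$ be sufficiently small. If the probability on the right of (2.1) exceeds $\gamma_0$, then (2.1) holds for any $C_d\ge1/\gamma_0$. So we assume that

$$P\Big(\max_{\mathbf k}|S_{\mathbf k}^*|>2^{-d}\Big)\le\gamma,\qquad 0<\gamma\le\gamma_0, \tag{3.1}$$

and must show that $P(\max_{\mathbf k}|S_{\mathbf k}|>C)\le C\gamma$.

Put $T_i=\max(-1,\min(X_i,1))$ and

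$$\xi_i=X_i-ET_i,\quad \eta_i=T_i-ET_i,\quad q_i=P(|X_i|>1),\quad v_i=E\eta_i^2,\quad w_i=q_i+v_i.$$

The $\xi_i$ are LNQD. The $\eta_i$ are centered, bounded by $2$ and pairwise NQD, and $\xi_i=\eta_i$ when $|X_i|\le1$. We do not assume that the $\eta_i$ are LNQD. By Lemma A.1 and Chebyshev's inequality,

$$E\eta(A)^2\le v(A),\qquad P(|\xi(A)|>y)\le w(A)/y^2\quad(0<y\le1). \tag{3.2}$$

Finally, let $M(R)=\max_{i\in R}|\xi_i|$, with $M(\emptyset)=0$.

**Lemma 3.1.** Under (3.1), we have $q(V)\le2\gamma$, $w(V)\le C$, and $|ET(O)|\le C$ for every orthant $O$. Moreover,

$$\sum_{i\in V}\big(\log Ee^{\mu\eta_i}+\log Ee^{-\mu\eta_i}\big)\le7\mu\qquad\text{for }1\le\mu\le\tfrac17\log(1/\gamma). \tag{3.3}$$

**Lemma 3.2.** There is an absolute constant $K\ge1$ such that, under (A1), for all $R\subset V$ and $y>0$,

$$P\big(|\xi(R)|>K\max(y,M(R))\big)\le14\max_{A,B}P(|\xi(A)|>y)\,P(|\xi(B)|>y).$$

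The maximum is over disjoint subsets $A,B$ of $R$.

**Lemma 3.3.** Under (A1) and (3.1), $P(|\xi(A)|>C)\le C\gamma^c$ for all $A\subset V$.

**Lemma 3.4.** Under (A1) and (3.1), there is $L=L(d)\ge2$ such that

$$P(|\xi(A)|>L)\le C\big(q(A)+\gamma^{d+1}\big)\qquad\text{for all }A\subset V.$$

**Proof of Theorem 2.1.** Since $|ET(O)|\le C$, it suffices to bound $\max_O|\xi(O)|$. We discard the indices with $w_i=0$, for which $\xi_i=0$ almost surely. If no index remains, there is nothing to prove.

*Step 1: decomposition of the orthants.* For each direction $a\in\{1,\dots,d\}$, order the indices by their $a$th coordinate, breaking ties arbitrarily. Define the *position* of $i$ in direction $a$ by

$$t_i^a=\frac1{2w(V)}\sum_{j\text{ not later than }i}w_j\in(0,1/2].$$

If the positions of the elements of $R$ in some direction lie in an interval of length $\ell$, and $i_0$ is the first element of $R$ in that direction, then

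$$w(R\setminus\{i_0\})\le2w(V)\ell\le C\ell. \tag{3.4}$$

Let $b=\lfloor\gamma^{-1/d}\rfloor$. For small $\gamma_0$ we have $b\ge32$ and $\gamma\le b^{-d}\le2^d\gamma$. A *cell* of level $l\ge0$ is an interval $(jb^{-l},(j+1)b^{-l}]\subset(0,1]$ with $j$ an integer. A *piece* of level $l\ge1$ is the union of the first $r$ cells of level $l$ inside a cell of level $l-1$, where $1\le r<b$.

Suppose that $s\in[0,1)$ has a finite expansion in base $b$. Then $(0,s]$ is a disjoint union of pieces, at most one of each level. For each $l$, those of level at least $l$ lie in a single cell of level $l-1$.

A *box* of type $(l_1,\dots,l_d)$ is specified by one piece of level $l_a$ for each $a$. It consists of the indices whose positions lie in these pieces. Its *depth* is $l=\max_al_a$. We shall use three counts:

- There are at most $l^d$ types of depth $l$.
- Each such type has at most $b^{dl}$ boxes.
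- Each index belongs to at most $b^d$ boxes of a given type.

Every orthant has the form $\{i:t_i^a\le s_a\text{ for all }a\}$, where each $s_a\in[0,1)$ has a finite expansion. It is therefore a disjoint union of boxes, at most one of each type.

*Step 2: exceptional events.* Set $y_l=L$ for $l\le2d$ and $y_l=2^{-l}$ for $l>2d$. Call a box $R$ of depth $l$ *bad* if $|\xi(R)|>K\max(y_l,M(R))$.

Fix a type of depth $l\le2d$. By Lemmas 3.1, 3.2 and 3.4, the probability that one of its boxes is bad is at most

$$C\sum_R\big(q(R)^2+\gamma^{2d+2}\big)\le C\big(b^dq(V)^2+b^{2d^2}\gamma^{2d+2}\big)\le C\gamma.$$

Now fix a type of depth $l>2d$. In some direction, each of its boxes $R$ lies in a cell of level $l-1$. Of two disjoint subsets $A,B\subset R$, at least one omits the first element of $R$ in that direction. Hence (3.4) gives $w(A)w(B)\le Cw(R)b^{1-l}$. By Lemma 3.2 and (3.2), the probability of a bad box of this type is at most

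$$C16^lb^{1-l}\sum_Rw(R)\le C16^lb^{d+1-l}.$$

Summing over all types, the probability that a bad box exists is at most

$$C\gamma+C\sum_{l>2d}l^d16^lb^{d+1-l}\le C\gamma+Cb^{-d}\le C\gamma.$$

For $l>2d$, call two distinct indices $i,j$ a *bad pair at depth $l$* if both of the following hold:

- Their positions in some direction lie in the same cell of level $l-1$.
- The values $\xi_i,\xi_j$ both exceed $y_l$, or are both below $-y_l$.

By the NQD property and (3.2), the second condition has probability at most $2\cdot16^lw_iw_j$. By (3.4), the sum of $w_iw_j$ over pairs satisfying the first condition is at most $Cb^{1-l}$. Thus a bad pair exists at some depth with probability at most $C\sum_{l>2d}16^lb^{1-l}\le C\gamma$.

Consequently, with probability at least $1-C\gamma$, there is no bad box, there is no bad pair, and $|X_i|\le1$ for all $i$. We work on this event, where $|\xi_i|\le2$.

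*Step 3: summation.* Decompose an orthant $O$ into boxes $R$, and write $l(R)$ for their depths. Then

$$|\xi(O)|\le K\sum_Ry_{l(R)}+K\sum_RM(R). \tag{3.5}$$

The first sum is at most $\sum_ll^dy_l\le C$. Boxes of depth at most $2d$ contribute at most $2(2d)^d$ to the second sum.

Assign to each remaining nonempty box a direction $a$ with $l_a=l(R)$. List the boxes assigned to a fixed direction as $R_1,R_2,\dots$, in order of nondecreasing depth, and put $u_j=\max_{i\in R_j}\xi_i^+$. The boxes $R_j,R_{j+1},\dots$ are disjoint, and their positions in direction $a$ lie in a single cell of level $l(R_j)-1$. Since there is no bad pair,

$$\min\Big(u_j,\max_{k>j}u_k\Big)\le y_{l(R_j)},$$

where an empty maximum is zero. Telescoping the identity $u+u'=\max(u,u')+\min(u,u')$ gives

$$\sum_ju_j=\max_ju_j+\sum_j\min\Big(u_j,\max_{k>j}u_k\Big)\le2+\sum_{l>2d}l^d2^{-l}\le C.$$

The same argument applies to the negative parts, and to each of the $d$ directions. Hence the second sum in (3.5) is at most $C$, uniformly in $O$. This proves the theorem. $\square$

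**Proof of Corollary 2.1.** Put $Q^2=\sum X_{\mathbf i}^2$. Integrating (2.1) gives $E\max|S_{\mathbf k}|^p\le C_d^{p+1}E\max|S_{\mathbf k}^*|^p$. By symmetrization, Lévy's inequality applied in each coordinate, and Khintchine's inequality, the right side is at most $C_{p,d}E(Q^*)^p$. It remains to show that $E(Q^*)^p\le C_pEQ^p$.

For $p\ge2$, Rosenthal's inequality gives

$$E(Q^*)^p\le C_p\Big\{(EQ^2)^{p/2}+\sum E|X_{\mathbf i}|^p\Big\}\le2C_pEQ^p.$$

For $1\le p<2$, fix $x>0$, and let $G=\sum\min(X_{\mathbf i}^2/x^2,1)$ and $u=EG$. We may suppose $u>0$. Separating the positive and negative parts of the $X_{\mathbf i}$ and using Lemma A.1, we get $\operatorname{Var}G\le2u$. The Cauchy–Schwarz inequality then yields

$$u^2\le E\min(G,1)\,E(G+G^2)\le(u^2+3u)\,E\min(G,1).$$

Therefore $E\min(G^*,1)\le\min(u,1)\le4E\min(G,1)$. Since $\min(G,1)=\min(Q^2/x^2,1)$, integration against $x^{p-1}dx$ gives $E(Q^*)^p\le4EQ^p$. $\square$

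**Proof of Corollary 2.2.** (i) For every $x>0$, Theorem 2.1 and monotone convergence give

$$P\Big(\sup_{k>n}|S_k-S_n|>C_1x\Big)\le C_1P\Big(\sup_{k>n}|S_k^*-S_n^*|>x\Big)\to0.$$

Thus $\{S_n\}$ is almost surely a Cauchy sequence.

(ii) We may assume that $\limsup|S_n^*|/b_n<x<\infty$. Let $I_k=\{n:2^k\le b_n<2^{k+1}\}$, and let $U_k$ be the largest absolute partial sum of $\{X_i,i\in I_k\}$. Almost surely, $U_k^*\le2^{k+2}x$ for all large $k$. The $U_k^*$ are independent, so $\sum_kP(U_k^*>2^{k+2}x)<\infty$.

By Theorem 2.1 and the Borel–Cantelli lemma, $U_k\le C_12^{k+2}x$ for all large $k$, almost surely. Summing over the blocks gives $|S_n|\le O(1)+8C_1xb_n$. $\square$

**Proof of Corollary 2.3.** Write $M_n^*=\max_{k\le n}|S_k^*|$ and $B_n=\sqrt{2n\log\log n}$.

(i) Fix $\rho>\sigma$ and $\theta>1$, and let $n_k=\lfloor\theta^k\rfloor$. By Lemma A.3 and the monotonicity of $M_n^*$,

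$$\sum_kP(M_{h_k}^*>\rho B_{h_k})<\infty \tag{3.6}$$

both for $h_k=n_k$ and for $h_k=n_{k+1}-n_k$, where the sum is over large $k$. The second choice and Theorem 2.1 show that, almost surely,

$$\limsup_kB_{n_k}^{-1}\max_{n_k\le n\le n_{k+1}}|S_n-S_{n_k}|\le C_1\rho\sqrt{\theta-1}.$$

Successive use of identity (4.2) below gives $E(S_n-z)^+\le E(S_n^*-z)^+$. Stop the independent sums when they first exceed $z=\rho B_n$. The overshoot is at most $B_n+\sum_{i\le n}(|X_i^*|-B_n)^+$, and the remaining sum has conditional mean absolute value at most $\sigma\sqrt n$. Hence

$$E(S_n-\rho B_n)^+\le(B_n+\sigma\sqrt n)P(M_n^*>\rho B_n)+nE(|X_1|-B_n)^+.$$

Divide by $B_n$ and sum over $n=n_k$. The first term is summable by (3.6). The second is summable because

$$\sum_k\sqrt{n_k}\,E|X_1|I(|X_1|>\sqrt{n_k})\le C_\theta\sigma^2.$$

Thus $\limsup S_{n_k}/B_{n_k}\le\rho$ almost surely, and the same holds for $-S_{n_k}$. Let $\theta\downarrow1$ and $\rho\downarrow\sigma$.

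(ii) For fixed $x>0$, Theorem 2.1 and Donsker's theorem give

$$\limsup_nP\Big(\max_{k\le n\tau}|S_k|>C_1x\sqrt n\Big)=o(\tau)\qquad(\tau\downarrow0).$$

Together with stationarity, this is the usual tightness criterion [19, Section 8].

By Lemma A.2(i), each normalized increment has the required normal limit, and normalized increments over disjoint intervals have covariances tending to zero. To factorize their joint characteristic function asymptotically, first apply Lemma A.2(ii) to separate the positive arguments from the negative ones. Then apply it repeatedly within each of these two groups. This identifies the finite-dimensional limits. $\square$

**Proof of Corollary 2.4.** Let $N=n2^{-m}$, and assume without loss of generality that $\sum|a_j|=1$. By (A3), the weights $\int_{A_i}E_m(t,s)ds$ vanish outside at most $CN$ consecutive indices and are bounded by $C/N$. Consecutive weights differ by at most $C/N^2$. All these bounds are uniform in $t$.

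For $2^{r-1}<n\le2^r$, put $h=h_r=\lceil2^{r\beta}\rceil\asymp N$. Cover $\{1,\dots,2^r\}$ by $\lceil2^r/h\rceil$ consecutive intervals $J$ of length $h$. Let $U_J$ be the largest absolute partial sum of $\{\varepsilon_i,i\in J\}$. Summation by parts gives

$$\sup_t|\hat g_n(t)-E\hat g_n(t)|\le CN^{-1}\max_JU_J. \tag{3.7}$$

The variable $U_J$ is at most a convex combination, with coefficients $|a_j|$, of the corresponding maxima of the innovations over translates of $J$. Write $M_h^*=\max_{k\le h}|e_1^*+\dots+e_k^*|$. Jensen's inequality and integration of (2.1) give

$$E(U_J-C_1z)^+\le C_1^2E(M_h^*-z)^+.$$

Put $\alpha=1/(p\beta)$, so that $\alpha>1/2$ and $p\alpha>1$. For every $\rho>0$ we obtain

$$P\Big(\max_JU_J>2C_1\rho h^\alpha\Big)\le C\rho^{-1}h^{p\alpha-1-\alpha}E(M_h^*-\rho h^\alpha)^+.$$

By Lemma A.4 and the monotonicity of $M_h^*$, this is summable along $h=h_r$. Hence $\max_JU_J=o(h^\alpha)=o(n^{1/p})$ almost surely, and (3.7) gives (2.3). $\square$

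## 4. Proofs of the preliminary lemmas

**Proof of Lemma 3.1.** Each $X_i^*$ is a signed sum of at most $2^d$ orthant sums. So (3.1) implies $\prod_i(1-q_i)\ge1-\gamma$, whence $q(V)\le2\gamma$. It also implies $P(|T^*(O)|>1)\le\gamma$ for every orthant $O$, including $V$.

Let $D_i=T_i^*-T_i^{**}$, where $\{T_i^{**}\}$ is an independent copy of $\{T_i^*\}$. Enumerate $V$ arbitrarily, and let $U$ be the largest absolute partial sum of the $D_i$. These variables are symmetric and bounded by $2$, and Lévy's inequality gives $P(U>2)\le4\gamma$.

When the absolute partial sum first exceeds $u\ge0$, it is at most $u+2$. To exceed $u+6$ afterwards requires an increment larger than $4$. Therefore $P(U>u+6)\le4\gamma P(U>u)$, and $P(U>6j)\le(4\gamma)^j$ for integers $j\ge0$. For $\mu$ as in (3.3) and small $\gamma_0$,

$$Ee^{\mu U}\le\sum_{j\ge0}e^{6\mu(j+1)}(4\gamma)^j\le2e^{6\mu}\le e^{7\mu}.$$

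Since $Ee^{\mu D(V)}=\prod_iEe^{\mu\eta_i}Ee^{-\mu\eta_i}$, this proves (3.3). It also gives $2v(V)=ED(V)^2\le C$, and hence $w(V)\le C$. Finally, Chebyshev's inequality and $P(|T^*(O)|\le1)>1/2$ imply $|ET(O)|\le1+\sqrt{2v(V)}$. $\square$

**Proof of Lemma 3.2.** Put each index of $R$ into $A$, into $B$, or into neither, with probability $1/3$ each. These choices are independent of each other and of the $X_i$. We claim that, for an absolute constant $K$ and all real numbers $x_i$,

$$\max_{i\in R}|x_i|\le1,\quad x(R)>K\qquad\Longrightarrow\qquad P\big(x(A)>1,\ x(B)>1\big)\ge\tfrac17. \tag{4.1}$$

Let $s=x(R)$ and $\varrho^2=\sum x_i^2$. The vector $(x(A),x(B))$ is a sum of independent vectors of length at most $1$. Each coordinate has mean $s/3$ and variance $2\varrho^2/9$, and their correlation is $-1/2$.

A centered normal vector with this correlation lies in the positive quadrant with probability $1/6$. By Lindeberg's theorem, there is therefore an absolute $\varrho_0$ such that, whenever $\varrho\ge\varrho_0$, both coordinates exceed $s/3+1$ with probability at least $1/7$. If $\varrho<\varrho_0$, Chebyshev's inequality shows that both exceed $s/3-\varrho_0$ with probability at least $5/9$. Thus (4.1) holds with $K=3(\varrho_0+1)$.

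Condition on the $\xi_i$ and apply (4.1) to $x_i=\xi_i/\max(y,M(R))$. By Fubini's theorem and the LNQD property,

$$\begin{aligned}\tfrac17P\big(\xi(R)>K\max(y,M(R))\big)&\le\max_{A,B}P\big(\xi(A)>y,\ \xi(B)>y\big)\\&\le\max_{A,B}P(\xi(A)>y)P(\xi(B)>y).\end{aligned}$$

Adding the same inequality for $-\xi$ proves the lemma. $\square$

**Proof of Lemma 3.3.** By symmetry it suffices to treat the upper tail. Put

$$h=\gamma^{1/4},\qquad\mu=\tfrac1{16}\log(1/\gamma),\qquad\lambda=\mu/K.$$

We take $\gamma_0$ so small that $\lambda\ge1$.

Partition $A$ into groups. Each index with $w_i>h$ forms a *heavy* group by itself. The other indices are collected into *light* groups $I$ with $w(I)\le2h$, all but at most one of which satisfy $w(I)>h$. By Lemma 3.1 there are at most $C/h$ groups.

*Step 1: making the group sums independent.* Let $U,U'$ be integrable, and put

$$H(s,t)=P(U>s,U'>t)-P(U>s)P(U'>t).$$

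Let $U''$ have the law of $U'$ and be independent of $U$. Since $(u+u'-z)^+=\int I(u>s,\,u'>z-s)\,ds$, we have the Hoeffding-type identity

$$E(U+U'-z)^+-E(U+U''-z)^+=\int H(s,z-s)\,ds. \tag{4.2}$$

Take $U=\eta(B)$ and $U'=\eta(B')$, with $B,B'$ disjoint. This pair coincides with the NQD pair $(\xi(B),\xi(B'))$ outside an event of probability at most $2\gamma$. Hence $H\le6\gamma$. Also, by (3.2),

$$|H(s,t)|\le P(|U|\ge|s|)\le C/s^2.$$

So the right side of (4.2) is at most $\int\min(6\gamma,C/s^2)ds\le C\sqrt\gamma$, uniformly in $z$.

Now replace the group sums $\eta(I)$, one at a time from last to first, by independent copies $Z_I$. At each step, condition on the copies already introduced. There are at most $C/h$ steps, so

$$E(\eta(A)-z)^+\le E\Big(\sum_IZ_I-z\Big)^++C\gamma^{1/4}. \tag{4.3}$$

*Step 2: trimming the light groups.* For a light group $I$, define

$$F_I=\Big\{|\eta(I)|>K\max\big(\lambda^{-1},\max_{i\in I}|\eta_i|\big)\Big\}.$$

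Lemma 3.2 and (3.2) give $P(F_I)\le q(I)+14\lambda^4w(I)^2$. Summing over the light groups, we get $\sum_IP(F_I)\le C\lambda^4h$.

Let $\tilde\eta_I$ equal zero on $F_I$ and $\eta(I)$ elsewhere. For a heavy group, let $\tilde\eta_I=\eta(I)$. Two applications of the Cauchy–Schwarz inequality give

$$\sum_IE|\eta(I)-\tilde\eta_I|\le\Big(v(V)\sum_{I\text{ light}}P(F_I)\Big)^{1/2}\le C\lambda^2\gamma^{1/8}\le C\gamma^{1/16}. \tag{4.4}$$

In particular, $\sum_I|E\tilde\eta_I|\le C$.

*Step 3: exponential moments.* The function $\psi(u)=e^u+e^{-u}-2$ is even and increasing in $|u|$. It satisfies

$$e^u-1-u\le\psi(u),\qquad u^2\le\psi(u)\le u^2e^{|u|}.$$

For a light group, either $\lambda|\tilde\eta_I|\le K$ or $\lambda|\tilde\eta_I|\le\mu\max_{i\in I}|\eta_i|$. Hence

$$\psi(\lambda\tilde\eta_I)\le e^K\lambda^2\eta(I)^2+\sum_{i\in I}\psi(\mu\eta_i).$$

By (3.2) and the bound $\lambda^2v_i\le E\psi(\mu\eta_i)$, it follows that

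$$\log Ee^{\lambda\tilde\eta_I}\le\lambda|E\tilde\eta_I|+C\sum_{i\in I}E\psi(\mu\eta_i). \tag{4.5}$$

For $i$ in a light group and small $\gamma_0$, we have $E\psi(\mu\eta_i)\le\mu^2e^{2\mu}h=\mu^2\gamma^{1/8}\le1$. Thus both $Ee^{\mu\eta_i}$ and $Ee^{-\mu\eta_i}$ lie in $[1,2]$, and

$$E\psi(\mu\eta_i)\le2\big(\log Ee^{\mu\eta_i}+\log Ee^{-\mu\eta_i}\big).$$

For a heavy group $\{i\}$, Jensen's inequality gives $\log Ee^{\lambda\eta_i}\le\log Ee^{\mu\eta_i}$. All the logarithms in (3.3) are nonnegative. Combining these bounds with (3.3) and (4.5), we find a constant $C_*$ such that

$$\sum_I\log Ee^{\lambda\tilde\eta_I}\le C_*\lambda.$$

Let $(Z_I,\tilde Z_I)$ be copies of $(\eta(I),\tilde\eta_I)$, independent over $I$, and take $z=C_*+1$. Since $u^+\le e^{\lambda u}$,

$$E\Big(\sum_I\tilde Z_I-z\Big)^+\le e^{-\lambda}=\gamma^{1/(16K)}.$$

Together with (4.3) and (4.4), this gives $E(\eta(A)-z)^+\le C\gamma^{1/(16K)}$. Therefore

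$$P(\xi(A)>z+1)\le q(V)+E(\eta(A)-z)^+\le C\gamma^{1/(16K)}.\qquad\square$$

**Proof of Lemma 3.4.** Suppose that, for some $y\ge2$ and $a>0$,

$$P(|\xi(A)|>y)\le C\big(q(A)+\gamma^a\big)\qquad\text{for all }A\subset V. \tag{4.6}$$

Since $P(M(R)>y)\le q(R)\le1$, Lemma 3.2 gives

$$P(|\xi(R)|>Ky)\le q(R)+14C^2\big(q(R)+\gamma^a\big)^2\le C'\big(q(R)+\gamma^{2a}\big).$$

Thus (4.6) holds with $(Ky,2a)$ in place of $(y,a)$ and a larger constant. Lemma 3.3 supplies a starting pair $(y,a)$. After a number of repetitions depending only on $d$, the exponent is at least $d+1$. $\square$

## 5. Appendix

**Lemma A.1.** [4] Let $(U,U')$ be NQD, and let $f,g$ be both nondecreasing or both nonincreasing. Then $(f(U),g(U'))$ is NQD. If these variables are square integrable, their covariance is nonpositive.

**Lemma A.2.** [6] (i) A strictly stationary centered LNQD sequence with finite variance has summable covariances, and $S_n/\sqrt n$ converges in law to $N(0,\sigma_\infty^2)$, where $\sigma_\infty^2=\lim ES_n^2/n$.

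(ii) If $(U,U')$ is NQD with finite variances, then for all real $s,t$,

$$|Ee^{\mathrm i(sU+tU')}-Ee^{\mathrm isU}Ee^{\mathrm itU'}|\le|st|\,|\operatorname{Cov}(U,U')|.$$

In the next two lemmas, $M_n^*$ is the largest absolute value of the first $n$ partial sums of independent copies of a centered variable $X$.

**Lemma A.3.** [20, 21] If $EX^2=\sigma^2<\infty$ and $\rho>\sigma$, then

$$\sum_{n\ge3}n^{-1}P\big(M_n^*>\rho\sqrt{2n\log\log n}\big)<\infty.$$

The version with maxima follows from the version with sums by Lévy's inequality.

**Lemma A.4.** [22] If $p>1$, $\alpha>1/2$, $p\alpha>1$ and $E|X|^p<\infty$, then for every $\rho>0$,

$$\sum_{n\ge1}n^{p\alpha-2-\alpha}E(M_n^*-\rho n^\alpha)^+<\infty.$$
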